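\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PD}{\langle D\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The optimal order of oracle calls\\
for linear semi-infinite feasibility problems\\
under the determinant condition measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muramatsu, Kitahara, Louren\c{c}o, Okuno and Tsuchiya solve a homogeneous linear semi-infinite system in $m$ variables with $O(m^3\ln\epsilon^{-1})$ calls to a separation oracle, provided that the feasible cone contains $m$ unit vectors whose determinant exceeds $\epsilon$. We prove that, for $m\ge4$ and $0<\epsilon<1$, the best possible number of calls is
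\[
\Theta\bigl(m\ln(2+\ln\epsilon^{-1})+\ln\epsilon^{-1}\bigr).
\]
The lower bound holds for finite systems and for randomized algorithms with success probability $2/3$. It remains true if the algorithm dictates, by an arbitrary ranking, which inequality the oracle returns. In particular, asking for the deepest cut after any rescaling does not help. The upper bound is attained by a deterministic algorithm that uses the ordinary oracle and polynomially many real-number operations. We also determine, up to a constant factor, how small Goffin's measure can be for a given lower bound on the determinant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $a_t$ $(t\in T)$ be nonzero vectors in $\R^m$, where $T$ may be infinite. We ask how many of them an algorithm has to see in order to solve
\[
\PD\quad \mbox{find } y \mbox{ s.t. } a_t^\top y>0\quad(t\in T).
\]
The usual way to access such a system is a separation oracle.

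\medskip
\noindent\textbf{Oracle}$(y)$\\
\begin{tabular}{ll}
\textbf{Input:} & $y\in\R^m\setminus\{0\}$\\
\textbf{Output:} & some $t\in T$, with its vector $a_t$, for which $a_t^\top y\le0$,\\
& or the message that $y$ solves $\PD$.
\end{tabular}
\medskip

\noindent Put $K=\{y\mid a_t^\top y\ge0\ (t\in T)\}$ and
\[
d^*(K)=\max\{\,|\det(y_1,\dots,y_m)| \mid y_i\in K,\ \|y_i\|\le1\,\}\in[0,1].
\]
Building on Chubanov \cite{Ch17}, Muramatsu, Kitahara, Louren\c{c}o, Okuno and Tsuchiya \cite{MKLOT} gave a projection and rescaling algorithm whose cost is governed by this measure. For $0<\epsilon\le1/2$ it makes $O(m^3\ln\epsilon^{-1})$ calls and ends with
\begin{enumerate}[$(i)$]
\item a solution of $\PD$,
\item a proof that $\PD$ is infeasible, or
\item the correct statement that $d^*(K)\le\epsilon$.
\end{enumerate}

We determine how far this number of calls can be reduced. Throughout the paper, $0<\epsilon<1$ and
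\begin{equation}\label{eq:Lambda}
L=\ln\epsilon^{-1},\qquad \Lambda=\frac m2\ln(4L+4)+L .
\end{equation}
For $m\ge4$, we show that $\Theta(\Lambda)$ calls are necessary and sufficient to reach one of the three outcomes. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. Thus the whole factor $m^3$ can be removed when $L\ge m\ln m$. On the other hand, the natural guess $O(m+L)$ is false. At $\epsilon=e^{-m}$, for instance, the answer is $\Theta(m\ln m)$.

A lower bound for Oracle alone could be blamed on an unhelpful choice among the violated inequalities. We therefore let the algorithm make that choice. In our hard instances, $T$ is an unknown subset of a finite set $U$, all the vectors $a_t$ $(t\in U)$ are known in advance, and the following oracle is available.

\medskip
\noindent\textbf{Select}$(t_1,\dots,t_j)$\\
\begin{tabular}{ll}
\textbf{Input:} & an ordered list of elements of $U$, of any length\\
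\textbf{Output:} & the first element of the list that belongs to $T$,\\
& or the message that there is none.
\end{tabular}
\medskip

\noindent Listing the $t\in U$ with $a_t^\top y\le0$ in a fixed order implements Oracle$(y)$. More generally, one call of Select minimizes any chosen function of $a_t$ over $T$. It can return the most violated inequality, a uniformly random violated inequality, or the first one hit by a ray. It can also return the deepest cut after rescaling by any invertible matrix $M$, that is, a minimizer of $a_t^\top M\tilde y/\|M^\top a_t\|$. We prove that, for $m\ge4$, even randomized algorithms need $\Omega(\Lambda)$ calls of Select. Computation between calls is free in all our lower bounds.

For the upper bound we use only Oracle and allow an arbitrary set $T$. Running times refer to the real-number model in which arithmetic operations, comparisons, square roots and logarithms have unit cost.

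\subsection{Previous works on the oracle complexity of feasibility problems}

Most known bounds are stated in terms of an inscribed ball. For a cone this means Goffin's measure $\rho(K)$, the largest radius of a ball in $K$ whose center is a unit vector. If $\rho(K)\ge\rho$, the rescaling algorithm of Dadush, V\'egh and Zambelli \cite{DVZ} makes $O(m^3\ln\rho^{-1})$ calls. Cutting plane methods, such as those of Tarasov, Khachiyan and Erlikh \cite{TKE} and Vaidya \cite{Va96}, make $O(m\ln(m/\rho))$ calls. Lower bounds based on nested cubes go back to Nemirovsky and Yudin \cite{NY83}; see Braun, Guzm\'an and Pokutta \cite{BGP} for randomized algorithms.

Recently, Obozov and Gasnikov \cite{OG26} obtained the exact order $1+m\ln(1+1/(m\rho^2))$ for finding a point of a convex set that contains a ball of radius $\rho$ centered in the unit ball. Their result is for an ordinary separation oracle. It does not settle the question for $d^*$: on a thin wedge, for example, their bound has order $mL$.

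Adapted to $d^*$, the classical volume argument gives $O(m\ln m+L)$ calls of Oracle, and nested cubes give $\Omega(m+L)$. Our contribution is the exact order between these two, together with the extension of the lower bound to Select. When $L\ge m\ln m$, only the extension is new. Table~\ref{tab:1} summarizes the bounds.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l|c|c|c}
 & promise & access & number of calls\\ \hline
Muramatsu et al.\ \cite{MKLOT} & $d^*(K)>\epsilon$ & Oracle & $O(m^3L)$\\
Theorem \ref{th:upper} & $d^*(K)>\epsilon$ & Oracle & $O(m\ln(2+L)+L)$\\
Theorem \ref{th:lower} & $d^*(K)>\epsilon$ & Select & $\Omega(m\ln(2+L)+L)$\\ \hline
Dadush et al.\ \cite{DVZ} & $\rho(K)\ge\rho$ & Oracle & $O(m^3\ln\rho^{-1})$\\
Obozov, Gasnikov \cite{OG26} & $\rho(K)\ge\rho$ & Oracle & $O(m\ln(2/(\rho\sqrt m)))$\\
Corollary \ref{cor:goffin} & $\rho(K)\ge\rho$ & Select & $\Omega(m\ln(2/(\rho\sqrt m)))$
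\end{tabular}
\end{center}
\caption{Bounds for $m\ge4$, $\epsilon\le1/2$ and $\rho\le m^{-1/2}$.}\label{tab:1}
\end{table}

Our proofs borrow several ideas. Recursively built pairs of polygonal curves were used by Chan and Chen \cite{CC07} and by Assadi, Karpov and Zhang \cite{AKZ} to prove multi-pass streaming lower bounds for linear programs in two variables. Each block of our construction is a pair of this kind. Those results concern exact solutions in a fixed dimension and involve no condition measure. We need a bound that is linear in the depth of the recursion, adds up over $\Omega(m)$ blocks, and is compatible with a large determinant. Charging the hidden signs disclosed by an oracle to its calls is also a known strategy \cite{BGP,OG26}. Our algorithm is the inscribed ellipsoid method \cite{TKE} with a quadratic regularizer; regularized volumetric potentials appear in \cite{LSW,OG26}.

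Finally, the authors of \cite{MKLOT} remark that they know of no useful relation between $d^*$ and $\rho$. Theorem~\ref{th:compare} gives one in each direction.

\subsection{Organization of this paper}

Section~\ref{sec:prelim} contains two simple lemmas. We build the hard instances in Section~\ref{sec:construction} and prove the lower bound in Section~\ref{sec:lower}. The matching algorithm is the subject of Section~\ref{sec:upper}. Section~\ref{sec:app} treats Goffin's measure and semidefinite programming (SDP), and Section~\ref{sec:concl} lists what remains open.

\section{Preliminary observations}\label{sec:prelim}

We write $e_i$ for the coordinate vectors, $\one$ for the all-ones vector and $\|\cdot\|_F$ for the Frobenius norm. If $d^*(K)>\epsilon$, then $K$ has interior points, and each of them solves $\PD$. On such an instance, $(i)$ is the only correct outcome.

A large determinant restricts the whole spectrum of a Gram matrix.

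\begin{lemma}\label{lem:spectrum}
Let $Y\in\R^{m\times m}$ have unit columns and $|\det Y|\ge e^{-L}$, where $L\ge0$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $Y^\top Y$, and put $x_i=\lambda_i-1-\ln\lambda_i\ge0$. Then
\[
\sum_{i=1}^m x_i\le2L,\qquad 1\le\lambda_1\le2(1+x_1)\le4L+2 .
\]
\end{lemma}
\begin{proof}
Since $\sum_i\lambda_i=m$, we have $\lambda_1\ge1$ and $\sum_ix_i=-2\ln|\det Y|\le2L$. The inequality $\ln\lambda_1\le\lambda_1/2$ gives $x_1\ge\lambda_1/2-1$.
\end{proof}

Our lower bounds use random subsets $T\subseteq U$. We say that an algorithm \emph{solves} such a random system if it outputs a solution of $\PD$ with probability at least $2/3$, taken over $T$ and the algorithm's coins. The number of its calls of Select is denoted by $Q$. If an algorithm succeeds with probability at least $2/3$ on every instance, then a lower bound on $\Ex Q$ also bounds its expected number of calls on some fixed instance. We may always assume $\Ex Q<\infty$.

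The next lemma handles large $\epsilon$ and illustrates the method of Section~\ref{sec:lower}.

\begin{lemma}\label{lem:orthant}
Let $m\ge4$, $U=\{1,\dots,m\}\times\{\pm1\}$ and $a_{(i,\kappa)}=\kappa e_i$. Let $T=\{(i,\sigma_i)\mid 1\le i\le m\}$ with independent uniform signs $\sigma_i$. Then $d^*(K)=1$, $\rho(K)=m^{-1/2}$, and every algorithm solving this system has $\Ex Q\ge m/4$.
\end{lemma}
\begin{proof}
The cone $K$ is an orthant, which gives the two values. Answer each call by running through its list, exposing $\sigma_i$ when it is first needed. Each exposure ends the call with conditional probability $1/2$. Hence the number $W$ of exposed signs satisfies $\Ex W\le2\Ex Q$. If $q=m-W$ signs remain unexposed at the end, the output is a solution with conditional probability at most $2^{-q}$. Multiplying $m=W+q$ by the indicator of success and taking expectations, we get
\[
\tfrac23m\le\Ex W+\Ex[q2^{-q}]\le2\Ex Q+\tfrac12 . \qedhere
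\]
\end{proof}

\section{Basic construction}\label{sec:construction}

Fix $m\ge4$ and an integer $h\ge1$, and put
\[
n=\Bigl\lfloor\frac{m-1}3\Bigr\rfloor\ge\frac m6,\qquad N=3n,\qquad \eta=4^{-2h-1},\qquad \delta=\frac{256^{-h}}{24}.
\]
Note that $\ln\delta^{-1}\le9h$. The system will have $n$ blocks of three variables, each hiding a word of length $2h$. On a hyperplane at distance $\sqrt N$ from the origin, its feasible region will contain a simplex with $N$ orthogonal edges of length $N\delta$. This simplex has inradius only about $\delta$. Nevertheless, as long as $\delta\gg N^{-1/2}$, its vertices are nearly orthogonal when seen from the origin. This is the source of the double logarithm in $\Lambda$.

A \emph{word} is an element $\ell$ of $\{\pm1\}^{2h}$. With it we associate numbers and an affine function of $\xi\in\R$:
\[
s_j(\ell)=\sum_{i=1}^j4^{-i}\ell_i,\qquad s(\ell)=s_{2h}(\ell),\qquad
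g_\ell(\xi)=\sum_{j=1}^{2h}(-1)^j4^{-j}\ell_j\bigl(\xi-s_j(\ell)\bigr).
\]
The alternating signs make the comparison of two such functions depend on the parity of the first position where their words differ.

\begin{lemma}\label{lem:parity}
Suppose that $\ell$ and $\ell^*$ first differ at position $j$, and let $s^*=s(\ell^*)$. Then
\[
(-1)^j\bigl(g_\ell(s^*)-g_{\ell^*}(s^*)\bigr)+\eta\,|s^*-s(\ell)|<0 .
\]
\end{lemma}
\begin{proof}
In $(-1)^j(g_\ell(s^*)-g_{\ell^*}(s^*))$, the terms with index below $j$ cancel. Put $x=s^*-s_{j-1}(\ell^*)$. Then $\ell_j^*x\ge4^{-j}-\sum_{i>j}4^{-i}\ge\frac23\,4^{-j}$, so the term with index $j$ is
\[
4^{-j}\bigl((\ell_jx-4^{-j})-(\ell_j^*x-4^{-j})\bigr)=-2\cdot4^{-j}\ell_j^*x\le-\tfrac43\,16^{-j}.
\]
For $i\ge j$ we have $|s^*-s_i(\ell)|\le\frac83\,4^{-j}$ and $|s^*-s_i(\ell^*)|\le\frac13\,4^{-j}$. Thus the terms with index above $j$, together with $\eta|s^*-s(\ell)|$, contribute at most $3\cdot4^{-j}\sum_{i=j+1}^{2h+1}4^{-i}<16^{-j}$.
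\end{proof}

We now define $U$. The variables are $y_0\in\R$, a vector $z=(z_{k1},z_{k2},z_{k3})_{k=1}^n\in\R^N$, and $m-1-N$ further variables that occur in no inequality. An affine inequality $b^\top z+\beta>0$ always stands for the homogeneous inequality $b^\top z+\beta y_0/\sqrt N>0$. Two elements of $U$ are the \emph{permanent} inequalities
\begin{equation}\label{eq:permanent}
y_0>0,\qquad N\delta-\one^\top z>0 .
\end{equation}
The others are the quadruples $(k,p,\ell,\kappa)$, where $1\le k\le n$, $p\in\{1,2\}$, $\ell$ is a word and $\kappa\in\{\pm1\}$. With the abbreviation $\xi_k=z_{k3}/2$, the inequality of such a quadruple is
\begin{equation}\label{eq:block}
z_{kp}+\xi_k+(-1)^pg_\ell(\xi_k)+\kappa\eta\bigl(\xi_k-s(\ell)\bigr)>0 .
\end{equation}
In particular, $|U|=2+4n\cdot4^h\le2m\cdot4^h$.

Next we define the random subset $T$. A \emph{node} of block $k$ is a pair $(k,\nu)$ with $\nu\in\{\pm1\}^{2i}$ and $0\le i<h$; we call $i$ its depth. Each node carries two signs $\sigma_1(k,\nu)$ and $\sigma_2(k,\nu)$, and all these signs are independent and uniform. The \emph{path} of a word $\ell$ in block $k$ consists of the $h$ nodes $(k,(\ell_1,\dots,\ell_{2i}))$. At the node of depth $i$ on this path, the sign $\sigma_p$ \emph{agrees} with $\ell$ if it equals $\ell_{2i+p}$. The word $\ell$ is \emph{$p$-admissible} in block $k$ if $\sigma_p$ agrees with $\ell$ at all $h$ nodes of its path.

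The set $T$ consists of the permanent inequalities and all $(k,p,\ell,\kappa)$ such that $\ell$ is $p$-admissible in block $k$. We call this random system $\langle D_h\rangle$.

Following the signs from the root, we see that exactly one word $\ell^k$ is both $1$-admissible and $2$-admissible in block $k$. We call it the \emph{hidden word}, and its path the \emph{hidden path}. If a $p$-admissible word first differs from $\ell^k$ at position $j$, then
\begin{equation}\label{eq:firstdiff}
j\not\equiv p\pmod 2 .
\end{equation}
Indeed, if $j=2i+p$, the two paths share their node of depth $i$, and both $j$-th letters equal the sign $\sigma_p$ at that node.

\begin{lemma}\label{lem:large}
For every realization of $\langle D_h\rangle$,
\[
\ln\frac1{d^*(K)}<1+\min\{\delta^{-2},\,m\ln\delta^{-1}\},\qquad \rho(K)\ge\frac{\delta}{5\sqrt m}.
\]
\end{lemma}
\begin{proof}
Adding free variables decreases neither measure, so we ignore them. Define $z^*$ by
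\[
z^*_{k3}=2s(\ell^k),\qquad z^*_{kp}=-s(\ell^k)-(-1)^pg_{\ell^k}(s(\ell^k))\quad(p=1,2).
\]
Then $\one^\top z^*=0$. Also $\|z^*\|_\infty\le1$, because $|s(\ell)|<1/3$ and $|g_\ell(s(\ell))|<1/3$ for every word.

Let $(k,p,\ell,\kappa)\in T$ and $s^*=s(\ell^k)$. At $z^*$, the left-hand side of \eqref{eq:block} equals
\[
(-1)^p\bigl(g_\ell(s^*)-g_{\ell^k}(s^*)\bigr)+\kappa\eta\bigl(s^*-s(\ell)\bigr).
\]
This is zero if $\ell=\ell^k$. Otherwise it is positive by \eqref{eq:firstdiff} and Lemma~\ref{lem:parity}. Moreover, all coefficients of $z$ in \eqref{eq:block} are nonnegative, since the coefficient of $\xi_k$ is at least $1-\sum_{j=1}^{2h+1}4^{-j}>0$. Consequently, $K$ contains the cone
\[
\Sigma=\bigl\{(y_0,z)\bigm| z\ge y_0z^*/\sqrt N,\ \ \one^\top z\le\sqrt N\delta\,y_0\bigr\},
\]
whose defining inequalities imply $y_0\ge0$.

The vectors $(\sqrt N,z^*)$ and $(\sqrt N,z^*+N\delta e_i)$, $1\le i\le N$, lie in $\Sigma$ and have determinant $\sqrt N(N\delta)^N$. The first has squared norm at most $2N$. Since $\one^\top z^*=0$, the squared norms of the others have mean $N+\|z^*\|^2+N^2\delta^2\le2N+N^2\delta^2$. Normalizing the vectors and using the inequality of arithmetic and geometric means, we obtain
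\[
\ln\frac1{d^*(K)}\le\frac{\ln2}2+\frac N2\ln\Bigl(1+\frac2{N\delta^2}\Bigr).
\]
The last term is at most $\delta^{-2}$. It is also at most $N\ln\delta^{-1}$, because $\delta^2+2/N\le1$. This proves the first claim.

The point $(\sqrt N,z^*+\frac\delta2\one)\in\Sigma$ has norm at most $\sqrt{3N}$. Its distance from each of the first $N$ bounding hyperplanes of $\Sigma$ is at least $\delta/\sqrt8$. Its distance from the last one is $(N\delta/2)/\sqrt{N+N\delta^2}\ge\delta/\sqrt8$. Hence $\rho(K)\ge\delta/\sqrt{24N}$.
\end{proof}

Although the cone is large in this sense, each solution reveals most of the hidden words. For $y\in\R^m$ with $y_0>0$, scale $y$ so that $y_0=\sqrt N$, and let $\hat\ell^k(y)$ be a word minimizing $|\xi_k-s(\ell)|$, with ties broken in a fixed way. For $y_0\le0$, let $\hat\ell^k(y)$ be a fixed word.

\begin{lemma}\label{lem:decode}
If $y$ solves $\langle D_h\rangle$, then $\hat\ell^k(y)=\ell^k$ for at least $3n/4$ blocks $k$.
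\end{lemma}
\begin{proof}
We may assume $y_0=\sqrt N$. Adding the inequalities $(k,1,\ell^k,\kappa)$ and $(k,2,\ell^k,\kappa)$ for a suitable $\kappa$ gives $z_{k1}+z_{k2}+z_{k3}>2\eta|\xi_k-s(\ell^k)|$. By \eqref{eq:permanent},
\[
\sum_{k=1}^n|\xi_k-s(\ell^k)|<\frac{N\delta}{2\eta}=\frac n4\,16^{-h}.
\]
So $|\xi_k-s(\ell^k)|<16^{-h}$ for at least $3n/4$ blocks. The numbers $16^hs(\ell)$ are distinct odd integers, and therefore $\hat\ell^k(y)=\ell^k$ in each of these blocks.
\end{proof}

\section{The main lower bound}\label{sec:lower}

A single answer of Select may depend on very many signs. We show that, if the signs are looked up in a suitable order, few of the inspected nodes lie on hidden paths.

To answer a call, we run through its list. A permanent inequality is returned at once. A quadruple is returned if it passes the following test, and is skipped otherwise. A sign, once exposed, stays exposed during all later tests and calls.

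\medskip
\noindent\textbf{Test}\\
\begin{tabular}{ll}
\textbf{Input:} & a quadruple $(k,p,\ell,\kappa)$\\
\textbf{Output:} & \emph{pass} if it belongs to $T$, and \emph{fail} otherwise\\
\textbf{Steps:} &
\end{tabular}
\begin{itemize}
\item[] Step 1. Consider the $h$ signs $\sigma_p$ on the path of $\ell$ in block $k$. If one of them is already exposed and disagrees with $\ell$, fail.
\item[] Step 2. Expose the remaining ones one at a time, \emph{from the deepest node towards the root}. Stop and fail at the first disagreement.
\item[] Step 3. Pass.
\end{itemize}

The \emph{history} consists of the algorithm's coins and the record of all exposures so far. It determines all answers already given and the next sign to be exposed. Hence, given the history, the unexposed signs are independent and uniform. A node is \emph{touched} if at least one of its two signs is exposed. Let $W$ be the total number of touched nodes on the $n$ hidden paths when the algorithm stops.

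\begin{lemma}\label{lem:exposure}
$\Ex W\le4\,\Ex Q$.
\end{lemma}
\begin{proof}
Condition on the history just before a test of $(k,p,\ell,\kappa)$. We claim that the expected number of nodes on the hidden path that become touched during this test is at most four times the probability of passing.

This is clear if the test fails in Step 1. Otherwise, let $u$ be the number of unexposed signs $\sigma_p$ on the path of $\ell$. The test passes with probability $2^{-u}$. Let $\nu_1,\nu_2,\dots$ be the untouched nodes on this path, in order of increasing depth. Suppose that $\nu_i$ becomes touched and lies on the hidden path. Then the following signs on the path of $\ell$ all agree with $\ell$:
\begin{enumerate}[(a)]
\item the previously unexposed signs $\sigma_p$ deeper than $\nu_i$, because Step 2 reached $\nu_i$;
\item the previously unexposed signs $\sigma_p$ nearer to the root than $\nu_i$, because $\nu_i$ lies on the hidden path;
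\item the signs $\sigma_{3-p}$ at $\nu_1,\dots,\nu_{i-1}$, for the same reason.
\end{enumerate}
These are $(u-1)+(i-1)$ distinct signs, none of which was exposed before the test. The event thus has probability at most $2^{-(u-1)-(i-1)}$. The sum of these bounds over $i\ge1$ is at most $4\cdot2^{-u}$, which proves the claim.

Now take expectations and sum over all tests, using monotone convergence. We find that $\Ex W$ is at most four times the expected number of passed tests. Each call contains at most one passed test.
\end{proof}

\begin{lemma}\label{lem:calls}
Every algorithm solving $\langle D_h\rangle$ has $\Ex Q\ge nh/16\ge mh/96$.
\end{lemma}
\begin{proof}
Let $y$ be the output; if the algorithm outputs no vector, put $y=0$. Let $I_k$ be the indicator of the event $\hat\ell^k(y)=\ell^k$. Let $q_k$ be the number of nodes on the path of $\hat\ell^k(y)$ in block $k$ that are untouched at the end. Given the final history, $I_k=1$ has probability at most $4^{-q_k}$. Thus $\Ex[q_kI_k]\le\Ex[q_k4^{-q_k}]\le1/4$.

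If $I_k=1$, block $k$ contributes $h-q_k$ to $W$. Lemmas~\ref{lem:decode} and \ref{lem:exposure} now give
\[
h\cdot\frac23\cdot\frac{3n}4\le h\sum_{k=1}^n\Ex I_k\le\Ex W+\sum_{k=1}^n\Ex[q_kI_k]\le4\,\Ex Q+\frac n4 .
\]
Hence $\Ex Q\ge n(2h-1)/16\ge nh/16$.
\end{proof}

It remains to choose $h$.

\begin{theorem}\label{th:lower}
Let $m\ge4$ and $0<\epsilon<1$. There are a finite family of nonzero vectors $a_t\in\R^m$ $(t\in U)$ and a random subset $T\subseteq U$ such that $d^*(K)>\epsilon$ for every realization, and every randomized algorithm that finds a solution of $\PD$ with probability at least $2/3$ makes
\[
\Omega\bigl(m\ln(2+\ln\epsilon^{-1})+\ln\epsilon^{-1}\bigr)
\]
calls of Select in expectation.
\end{theorem}
\begin{proof}
The displayed order is that of $\Lambda$. Put $\omega=0$ if $L\le1$, and otherwise
\begin{equation}\label{eq:omega}
\omega=\max\Bigl\{\frac12\ln(L-1),\ \frac{L-1}m\Bigr\}.
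\end{equation}
In both cases $L\le1+m\omega$ and $4L+4\le12e^{2\omega}$, so $\Lambda\le2m(1+\omega)$. If $\omega<9$, the system of Lemma~\ref{lem:orthant} has the required properties.

Suppose that $\omega\ge9$. For every integer $h$ with $1\le h\le\omega/9$ we have $\ln\delta^{-1}\le\omega$. By \eqref{eq:omega}, at least one of $\delta^{-2}$ and $m\ln\delta^{-1}$ is then at most $L-1$, and Lemma~\ref{lem:large} gives $d^*(K)>\epsilon$ for $\langle D_h\rangle$. Take $h=\lfloor\omega/9\rfloor\ge\omega/18$. Lemma~\ref{lem:calls} yields $\Ex Q\ge m\omega/1728=\Omega(\Lambda)$.
\end{proof}

\section{A matching algorithm}\label{sec:upper}

In this section $T$ is arbitrary, $m\ge2$, and only Oracle is used. For $c\in\R^m$ and a symmetric positive definite matrix $S$, put
\[
f(c,S)=\tfrac12\bigl(\|c\|^2+\|S\|_F^2-m\bigr)-\ln\det S .
\]
This function is convex and has compact sublevel sets. Applying $-\ln x\ge1-x$ to the eigenvalues of $S$ gives
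\begin{equation}\label{eq:coercive}
f(c,S)\ge\tfrac12\bigl(\|c\|^2+\|S-I\|_F^2\bigr)\ge0 .
\end{equation}
For a finite set $J$ of unit vectors, define
\[
\calE(J)=\{(c,S)\mid S\succ O,\ \|Sa\|\le a^\top c\ \ (a\in J)\},\qquad \phi(J)=\inf_{\calE(J)}f .
\]
Thus $(c,S)\in\calE(J)$ means that the ellipsoid $\{c+Su\mid\|u\|\le1\}$ lies in all the half-spaces $a^\top y\ge0$ with $a\in J$. The infimum is attained whenever $\calE(J)\ne\emptyset$. We call $(c,S)\in\calE(J)$ \emph{nearly optimal} for $J$ if $f(c,S)\le\phi(J)+1/50$.

\begin{lemma}\label{lem:budget}
If $d^*(K)\ge\epsilon$ and $J\subseteq\{a_t/\|a_t\|\mid t\in T\}$, then $\phi(J)\le\Lambda$.
\end{lemma}
\begin{proof}
Choose $Y$ with unit columns in $K$ and $|\det Y|\ge\epsilon$. Put $\Gamma=4L+2$, $c=Y\one/\sqrt\Gamma$ and $S=(YY^\top/\Gamma)^{1/2}$. For $a\in J$ the vector $Y^\top a$ is nonnegative, so
\[
\|Sa\|=\|Y^\top a\|/\sqrt\Gamma\le\one^\top Y^\top a/\sqrt\Gamma=a^\top c .
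\]
Lemma~\ref{lem:spectrum} gives $\|c\|^2\le m$. Also $\|S\|_F^2=m/\Gamma$ and $\det S\ge\epsilon\,\Gamma^{-m/2}$. Since $1/\Gamma\le\ln(1+2/\Gamma)$, we get $f(c,S)\le\frac m2(1/\Gamma+\ln\Gamma)+L\le\Lambda$.
\end{proof}

Next we record optimality conditions, which are analogous to John's conditions for the largest inscribed ellipsoid. Let $(c,S)$ minimize $f$ on $\calE(J)$. In the variables $c$ and $X=S^2$, the constraints read $(a^\top Xa)^{1/2}-a^\top c\le0$. The direction $(c,O)$ strictly decreases all of them, so the Mangasarian--Fromovitz condition holds. Hence there are multipliers $\mu_a\ge0$ for the active constraints such that
\[
c=\sum_a\mu_aa,\qquad X^{-1}=I+\sum_a\mu_a\frac{aa^\top}{\|Sa\|}.
\]
With $u_a=Sa/\|Sa\|$ and $w_a=\mu_a\|Sa\|$, these equations become
\begin{equation}\label{eq:kkt}
Sc=\sum_aw_au_a,\qquad S^2+\sum_aw_au_au_a^\top=I .
\end{equation}
Taking the trace, we also find $\|c\|^2=\sum_a\mu_aa^\top c=\sum_aw_a\le m$.

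\begin{lemma}\label{lem:stable}
Let $(c,S)$ minimize $f$ on $\calE(J)$, and let $(c',S')$ be nearly optimal for $J$. Then $\|S^{-1}(c'-c)\|<3/8$, and $\|S'b\|\ge\frac34\|Sb\|$ for all $b\in\R^m$.
\end{lemma}
\begin{proof}
Put $v=S^{-1}(c'-c)$, $R=(S^{-1}(S')^2S^{-1})^{1/2}$ and $E=R-I$. Then
\[
\|S'b\|=\|RSb\|,\qquad \det S'=\det S\det R,\qquad \|S'\|_F^2=\tr(S^2R^2).
\]
If $a$ is active at $(c,S)$, dividing $a^\top c'\ge\|S'a\|$ by $\|Sa\|$ gives $1+u_a^\top v\ge\|Ru_a\|\ge u_a^\top Ru_a$. Thus $r_a:=u_a^\top v-u_a^\top Eu_a\ge0$. By \eqref{eq:kkt},
\[
c^\top Sv=\sum_aw_ar_a+\tr((I-S^2)E).
\]
For $\Delta=f(c',S')-f(c,S)\le1/50$ we therefore obtain
\begin{align*}
\Delta&=c^\top Sv+\tfrac12\|Sv\|^2+\tr(S^2E)+\tfrac12\tr(S^2E^2)-\ln\det R\\
&=\sum_aw_ar_a+\tfrac12\|Sv\|^2+\tfrac12\tr(S^2E^2)+\bigl(\tr E-\ln\det(I+E)\bigr).
\end{align*}
The four terms of the last line are nonnegative, so each is at most $\Delta$.

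For $x>-1$ we have $x-\ln(1+x)\ge x^2/(2+2|x|)$. Applied to the eigenvalues of $E$, this gives $25\|E\|_F^2\le1+\|E\|_F$. Hence $\|E\|_F<0.23$, and the second claim follows.

By \eqref{eq:kkt}, $\sum_aw_a(u_a^\top v)^2\le\|v\|^2$ and $\sum_aw_a(u_a^\top Eu_a)^2\le\sum_aw_a\|Eu_a\|^2\le\|E\|_F^2$. Using \eqref{eq:kkt} once more, and then the Cauchy--Schwarz inequality, we get
\begin{align*}
\|v\|^2&=\|Sv\|^2+\sum_aw_a(u_a^\top v)(r_a+u_a^\top Eu_a)\\
&\le2\Delta+(\Delta+\|E\|_F)\|v\|\le\tfrac1{25}+\tfrac14\|v\|.
\end{align*}
This forces $\|v\|<3/8$.
\end{proof}

\begin{lemma}\label{lem:progress}
Let $(\tilde c,\tilde S)$ be nearly optimal for $J$, and let $a$ be a unit vector with $a^\top\tilde c\le0$. Then $\phi(J\cup\{a\})>\phi(J)+1/50$.
\end{lemma}
\begin{proof}
Otherwise some $(c',S')\in\calE(J\cup\{a\})$ is nearly optimal for $J$. Let $(c,S)$ minimize $f$ on $\calE(J)$. Applying Lemma~\ref{lem:stable} to both nearly optimal pairs, we reach the contradiction
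\[
\tfrac34\|Sa\|\le\|S'a\|\le a^\top(c'-\tilde c)\le\|Sa\|\,\|S^{-1}(c'-\tilde c)\|<\tfrac34\|Sa\| . \qedhere
\]
\end{proof}

Finding a nearly optimal pair is an explicit convex program and requires no oracle call. The routine proof of the following lemma is in Appendix~A.

\begin{lemma}\label{lem:BP}
There is a deterministic \emph{basic procedure} which, given $J$ and $\Lambda$, uses a number of operations polynomial in $m$, $|J|$ and $\Lambda$, and either returns a pair in $\calE(J)$ or reports failure. If $\phi(J)\le\Lambda$, it returns a nearly optimal pair.
\end{lemma}

\noindent\textbf{Main Algorithm}\\
\begin{tabular}{ll}
\textbf{Input:} & Oracle for $\PD$, and $\epsilon\in(0,1)$\\
\textbf{Output:} & a solution of $\PD$, or the statement $d^*(K)\le\epsilon$\\
\textbf{Steps:} &
\end{tabular}
\begin{itemize}
\item[] Step 1. Set $J=\emptyset$, $y=e_1$ and $j=1$. Compute $\Lambda$ from \eqref{eq:Lambda}.
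\item[] Step 2. Call Oracle$(y)$. If $y$ is a solution, return it. Otherwise add $a_t/\|a_t\|$ to $J$, where $a_t$ is the answer.
\item[] Step 3. If $j>50\Lambda+1$, stop and state $d^*(K)\le\epsilon$.
\item[] Step 4. Run the basic procedure. If it fails, stop and state $d^*(K)\le\epsilon$.
\item[] Step 5. With the returned pair $(c,S)$, set $y=c$, increase $j$ by one, and go to Step 2.
\end{itemize}

\begin{theorem}\label{th:upper}
For every system $\PD$, the output of the main algorithm is correct. The algorithm makes at most $50\Lambda+2$ calls of Oracle and a number of other operations polynomial in $m$ and $\ln\epsilon^{-1}$.
\end{theorem}
\begin{proof}
All queries are nonzero, since $a^\top c\ge\|Sa\|>0$ for $a\in J$. The bounds on the cost follow from Step~3 and Lemma~\ref{lem:BP}.

Suppose that $d^*(K)>\epsilon$. By Lemma~\ref{lem:budget}, $\phi(J)\le\Lambda$ at all times, so Step~4 always returns a nearly optimal pair. By \eqref{eq:coercive} and Lemma~\ref{lem:progress}, $\phi(J)\ge(j-1)/50$ whenever Step~3 is reached. Thus $j\le50\Lambda+1$ there, and the algorithm can stop only in Step~2.
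\end{proof}

Since Select can implement Oracle, Theorems~\ref{th:lower} and \ref{th:upper} give our main conclusion.

\begin{corollary}\label{cor:main}
For $m\ge4$ and $0<\epsilon<1$, the optimal worst-case number of calls of Oracle needed to reach a correct outcome $(i)$, $(ii)$ or $(iii)$ is
\[
\Theta\bigl(m\ln(2+\ln\epsilon^{-1})+\ln\epsilon^{-1}\bigr).
\]
The order is the same for the expected number of calls of randomized algorithms with error probability at most $1/3$. It is also the same for finite systems accessed through Select.
\end{corollary}

\section{Applications to Goffin's measure and SDP}\label{sec:app}

\subsection{Goffin's measure}

Lemma~\ref{lem:spectrum} leads to the comparison announced in the introduction. The first two parts of the next theorem show that the largest value of $\rho(K)^{-2}$ over cones with $d^*(K)\ge\epsilon$ is $\Theta(m\ln(e/\epsilon)+\epsilon^{-2})$.

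\begin{theorem}\label{th:compare}
Let $m\ge2$, $0<\epsilon\le1$ and $L=\ln\epsilon^{-1}$. Below, $K\ne\R^m$ is a closed convex cone with nonempty interior.
\begin{enumerate}
\item If $d^*(K)\ge\epsilon$, then $\rho(K)^{-2}\le2e\bigl(m(1+2L)+\epsilon^{-2}\bigr)$.
\item Some $K$ with $d^*(K)\ge\epsilon$ has $\rho(K)^{-2}\ge\max\{(m-1)(1+2L),\ \epsilon^{-2}\}$.
\item Every $K$ satisfies $d^*(K)\ge\rho(K)^{m-1}$. Circular cones satisfy $d^*(K)\le m\rho(K)^{m-1}$, so the exponent is best possible.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Y$ be invertible with unit columns, and put $G=Y^\top Y$ and $\bar w_i=((G^{-1})_{ii})^{1/2}$. The number $\bar w_i$ is the norm of the $i$-th row of $Y^{-1}$. So the unit ball around $Yw$ lies in $Y\R^m_+$ if and only if $w\ge\bar w$, and
\begin{equation}\label{eq:simplicial}
\rho(Y\R^m_+)^{-2}=\min_{w\ge\bar w}w^\top Gw\le\bar w^\top G\bar w\le\lambda_1\tr G^{-1},
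\end{equation}
where $\lambda_1$ is the largest eigenvalue of $G$. The first inequality is an equality if $G$ has nonnegative entries.

For the first part, choose the columns of $Y$ in $K$ with $|\det Y|\ge\epsilon$, and use the notation of Lemma~\ref{lem:spectrum}. We have $1/\lambda_1\le1$ and $1/\lambda_i=e^{1+x_i-\lambda_i}\le e^{1+x_i}$. Since $e^x-1$ is superadditive for $x\ge0$, we also have $\sum_{i\ge2}(e^{x_i}-1)\le e^{2L-x_1}-1$. Therefore $\tr G^{-1}\le e(m+e^{2L-x_1})$. The claim follows from \eqref{eq:simplicial}, because $\lambda_1\le2(1+2L)$ and $\lambda_1\le2e^{x_1}$.

For the second part, we give two Gram matrices with unit diagonal, nonnegative entries and determinant at least $\epsilon^2$. First let $G$ differ from $I$ only in the entries $G_{12}=G_{21}=\sqrt{1-\epsilon^2}$. Then $\rho(Y\R^m_+)^{-2}\ge\bar w_1^2=\epsilon^{-2}$. Next let $G=\theta I+(1-\theta)\one\one^\top$ with $\theta=e^{-2L/(m-1)}$. Its eigenvalues are $\lambda_1=1+(m-1)(1-\theta)$ and $\theta$, the latter $m-1$ times. Here $\bar w$ is a multiple of $\one$, so equality holds throughout \eqref{eq:simplicial}. Thus
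\[
\rho(Y\R^m_+)^{-2}\ge\frac{(m-1)\lambda_1}\theta\ge(m-1)\bigl(1+(m-1)(\theta^{-1}-1)\bigr)\ge(m-1)(1+2L).
\]

For the third part, let $\rho=\rho(K)$ and rotate $K$ so that it contains the ball of radius $\rho$ around $e_1$. Then $K$ contains the unit vectors $e_1$ and $\sqrt{1-\rho^2}\,e_1+\rho e_i$ $(2\le i\le m)$, whose determinant is $\rho^{m-1}$. If $K$ is circular with axis $e_1$, the last $m-1$ coordinates of any unit vector in $K$ form a vector of norm at most $\rho$. Expansion along the first row and Hadamard's inequality give $d^*(K)\le m\rho^{m-1}$.
\end{proof}

Our hard instances also show that, for $\rho\le m^{-1/2}$, no rule for selecting inequalities improves the order of the bound in \cite{OG26}.

\begin{corollary}\label{cor:goffin}
Let $m\ge4$ and $0<\rho\le m^{-1/2}$. An algorithm that finds a solution with probability at least $2/3$ on every finite system with $\rho(K)\ge\rho$ needs $\Omega(m\ln(2/(\rho\sqrt m)))$ expected calls of Select on some such system.
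\end{corollary}
\begin{proof}
Put $x=\ln(1/(5\rho\sqrt m))$. If $x<9$, use Lemma~\ref{lem:orthant}. Otherwise take $\langle D_h\rangle$ with $h=\lfloor x/9\rfloor$. Then $\delta\ge5\rho\sqrt m$, and Lemmas~\ref{lem:large} and \ref{lem:calls} apply.
\end{proof}

\subsection{SDP}

In \cite{MKLOT}, the linear matrix inequality $X(y)=\sum_{i=1}^my_iA_i\succ O$ is treated as an instance of $\PD$, with $K=\{y\mid X(y)\succeq O\}$. If $X(y)$ is not positive definite, the oracle returns a unit vector $v$ with $v^\top X(y)v\le0$, together with $(v^\top A_iv)_{i=1}^m$. The vector $v$ comes from the first nonpositive pivot of a Cholesky factorization. A natural alternative is an eigenvector for the least eigenvalue. For a diagonal matrix, we take these two rules to return the coordinate vector of the first nonpositive entry and of the first minimal entry, respectively.

\begin{corollary}\label{cor:sdp}
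Let $m\ge4$, $r\ge2m$ and $0<\epsilon<1$. Consider an algorithm that accesses $A_1,\dots,A_m$ only through these two oracles. Suppose that it finds a solution with probability at least $2/3$ whenever the matrices are diagonal of order at most $r$ and $d^*(K)>\epsilon$. Then it makes $\Omega(\min\{\Lambda,\ m\ln(r/m)\})$ expected calls on some such instance.
\end{corollary}
\begin{proof}
Let $\omega$ be as in the proof of Theorem~\ref{th:lower}, and put
\[
h=\min\{\lfloor\omega/9\rfloor,\ \lfloor\log_4(r/(2m))\rfloor\}.
\]
Then $\min\{\Lambda,m\ln(r/m)\}=O(m(1+h))$.

If $h=0$, take $X(y)=\mathrm{diag}(\sigma_1y_1,\dots,\sigma_my_m)$ as in Lemma~\ref{lem:orthant}. If $h\ge1$, take $\langle D_h\rangle$, for which $d^*(K)>\epsilon$ and $|U|\le r$. Index the diagonal of $X(y)$ by $U$, with the inequality $y_0>0$ first. Let the entry at $t$ be $a_t^\top y$ if $t\in T$, and $y_0$ otherwise. Entries outside $T$ repeat the first entry, so neither oracle ever selects them.

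In both cases, each oracle call is simulated by one call of Select. Lemmas~\ref{lem:orthant} and \ref{lem:calls} complete the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For $m\ge4$ and $\epsilon\le1/2$, the bound $O(m^3\ln\epsilon^{-1})$ of \cite{MKLOT} on the number of oracle calls can be improved by a factor of order exactly $m^3L/\Lambda$. This factor has order $m^2$ for constant $\epsilon$ and order $m^3$ for $\epsilon\le m^{-m}$. Neither randomization nor control over the returned inequality allows more.

Some restriction on $m$ is needed in Theorem~\ref{th:lower}. For a feasible finite system with $m=2$, three calls of Select suffice. The first returns any $a_t$, and the next two return the vectors with the largest and the smallest signed angle from it. These two determine $K$. We have not settled the case $m=3$.

Our bounds are tight only for the number of calls. The basic procedure of Section~\ref{sec:upper} is polynomial, but it is far more expensive than the $O(m^2)$ operations per call used in \cite{MKLOT}. The method of \cite{OG26} has quadratic cost per iteration and a related potential, so it is a natural candidate for reaching $O(\Lambda)$ calls with $O(m^2\Lambda)$ operations. We do not prove this here.

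\section*{Appendix A: Proof of Lemma \ref{lem:BP}}

We use the following standard property of the ellipsoid method; see \cite[Section~2.2]{Bu15}. Let $C\subseteq\R^q$ be convex and let $f$ be convex and differentiable on an open convex set containing $C$. Start from a ball $B_0$ of radius $R_0$. Cut with a separating hyperplane at centers outside $C$, and with $\nabla f$ at centers in $C$. If $C\cap B_0$ contains a ball $B$ of radius $r_0$, then within $O(q^2\ln(2R_0/r_0))$ steps the method visits a center in $C$ at which $f\le\max_Bf$.

We apply this to $C=\calE(J)$, where $q=m+m(m+1)/2$. Let $B_0$ have center $(0,I)$, and put
\[
R_0=\sqrt{2\Lambda+1},\qquad \tau=\frac1{300m},\qquad r_0=\frac\tau2\,e^{-\Lambda-1}.
\]
Since $\Lambda\ge m\ln2$, the corresponding number of steps is $O(m^4\Lambda)$. The procedure performs these steps and returns the best center found in $\calE(J)$, or reports failure if there is none. If $S$ is not positive definite, a separating hyperplane comes from a vector $v\ne0$ with $v^\top Sv\le0$. Otherwise it comes from the gradient of a violated constraint. Each step thus costs $O(m^4+m^2|J|)$ operations.

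Suppose that $\phi(J)\le\Lambda$, and let $(c,S)$ be a minimizer. We show that the ball $B$ of radius $r_0$ around $(c,(1-\tau)S)$ consists of nearly optimal pairs. By \eqref{eq:coercive}, this also gives $B\subseteq B_0$, and the lemma follows.

Each eigenvalue $x$ of $S$ contributes $(x^2-1)/2-\ln x\ge0$ to $f(c,S)\le\Lambda$. Hence $x\ge e^{-\Lambda-1}$, that is, $2r_0I\preceq\tau S$. For $(c',S')\in B$ we get $(1-2\tau)S\preceq S'\preceq S$ and, for $a\in J$,
\[
\|S'a\|\le(1-\tau)\|Sa\|+r_0\le a^\top c-r_0\le a^\top c' .
\]
So $(c',S')\in\calE(J)$. Finally, $\|S'\|_F\le\|S\|_F$, $\|c\|\le\sqrt m$ and $r_0\le\tau$, whence
\[
f(c',S')-f(c,S)\le\tau\sqrt m+\frac{\tau^2}2-m\ln(1-2\tau)\le6m\tau=\frac1{50}.
\]
This completes the proof. \qed

\end{document}
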